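# Lagged Stochastic Gradient Descent for Large-scale Least Squares without Independence or Strong Convexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present Lagged Stochastic Gradient Descent (LSGD), a deterministic method for online least squares that uses $O(d)$ time per example and $O(d)$ memory. On every bounded data set presented in random order, its expected regret is $O(d\log T)$, with no dependence on the spectrum of the data. Earlier linear-memory bounds in this model are of order $\sqrt T$ or grow with the condition number. The coefficient of the noise term in our bound is optimal up to a factor $1+\varepsilon$. We also prove a logarithmic regret bound for individual sequences, under a deterministic condition that allows a singular Hessian. Consequently, the regret stays polylogarithmic in $T$ when an adversary who sees the whole shuffle reorders it locally and replaces some examples.

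**Keywords:** Least squares, online learning, random order, logarithmic regret

## 1. INTRODUCTION

In online least squares, a learner chooses $w_t\in\mathbb R^d$ in round $t$. It then receives an example $(x_t,y_t)$ with $\|x_t\|\le R$ and pays $l_t(w_t)$, where $l_t(w)=\frac12(y_t-w^\top x_t)^2$. Its regret against $w^*$ is
$$\mathrm{Reg}_T(w^*)=\sum_{t=1}^T\big(l_t(w_t)-l_t(w^*)\big).\tag{1}$$

Second order methods [20, 2, 9] have regret $O(d\log T)$ on all bounded sequences. They maintain a $d\times d$ matrix, as does the recent faster variant [21]. Sketching lowers the cost when the data are nearly of low rank [13]. Online gradient descent costs only $O(d)$, but its regret bound is $O(\sqrt T)$ [22] unless a curvature condition holds [9, 6].

Mu, Ding, Zhou and Tao [15] sought logarithmic regret at cost $O(d)$ without strong convexity. Their Theorem 4.1 gives the bound $G^2(1+\log T)/(2h)$ for Constrained SGD on independent examples. Here $G$ bounds the gradients, and $h>0$ is assumed to bound from below a ratio formed from the algorithm's own iterates. Their proof also treats the optimum as lying on an empirical hyperplane. These assumptions are not derived from the data.

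For independent examples, Bach and Moulines [3] proved that averaged SGD has excess risk $O((\sigma^2d+R^2\|w^*\|^2)/t)$, where $\sigma$ bounds the noise. This yields logarithmic regret. The exact statistical constant is attained in [5, 10], after a burn-in that grows with the condition number.

A single pass over a shuffled data set does not produce independent examples. In this random order model, Garber, Korcia and Levy [7] proved regret $O(d\lambda_0^{-3}\log T)$, where $\lambda_0$ is the strong convexity parameter of the average loss. Sherman, Koren and Mansour [18] obtained $O(\lambda_0^{-2}\log T)$ with memory $O(d)$, and $O(\lambda_0^{-1}\log T)$ with memory linear in $T$. Both papers treat more general losses than ours. Without a bound on $\lambda_0$, the best linear-memory guarantees we know are of order $\sqrt T$ [22, 16], even for least squares. The bounds of [4] for Markovian data also involve the condition number.

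In this paper we remove independence and strong convexity together, using a new algorithm with $O(d)$ worst-case time per round and $O(d)$ memory.

- On every shuffled data set with $|y_t|\le Y$, the expected regret against every $w$ is $O(d(Y^2+R^2\|w\|^2)\log T)$ (Corollary 4.6).
- Against the least squares solution, the noise term is $(1+O(\varepsilon))\frac V2\log T$, where $V\le\sigma^2d$ is the noise level of the instance (Theorem 4.5). For independent examples, the only other term is $O_\varepsilon(R^2\|w^*\|^2)$ (Corollary 4.3). The factor $\frac12$ is optimal.
- A logarithmic bound holds on individual sequences, with constants defined by the data alone (Theorem 4.1). It gives guarantees for adversarially edited shuffles (Theorem 5.1).

Several ingredients are borrowed. Gradients at a fixed anchor come from variance reduction [11, 5], stochastic solution of the Newton system from [1], and tracking of a ridge path from [19]. Matrix concentration for shuffled data is used in [7], and in [17], whose least squares method makes several passes. Measuring a path by half a time derivative comes from the theory of parabolic equations [12]. We use it to analyze SGD without probability.

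**Notations.** We write $\|v\|_M^2=v^\top Mv$ and $|v|_M^2=\mathbb E\|v\|_M^2$. The pseudo-inverse of $M$ is $M^+$. The letters $C,c$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. We assume $T\ge3$, and we count arithmetic operations and stored real numbers.

We allow a weight decay $\mu\in[0,R^2]$ and define regret by Eq. (1) with $f_t(w)=l_t(w)+\frac\mu2\|w\|^2$ in place of $l_t$. Only the proof of Corollary 4.6 needs $\mu>0$. The Hessian $H_t=x_tx_t^\top+\mu I$ has norm at most $L=R^2+\mu$.

The analysis uses a fixed matrix $0\preceq H\preceq LI$ and a fixed vector $w^*$, neither known to the algorithm. Put
$$E_t=H_t-H,\qquad \zeta_t=-\nabla f_t(w^*).$$
Then
$$f_t(w^*+e)-f_t(w^*)=\tfrac12e^\top H_te-\zeta_t^\top e.\tag{2}$$

## 2. LAGGED STOCHASTIC GRADIENT DESCENT

LSGD measures a gradient on one block of examples. It then uses the features of the next block to turn that gradient into a Newton step.

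### 2.1 LSGD algorithm

The parameters are $\varepsilon\in(0,1/5]$ and $m\ge1$. Set
$$q=1-\varepsilon,\quad \Lambda=mL,\quad \lambda_k=Lq^{k-1},\quad \nu_k=\frac{\Lambda}{\lambda_k},\quad n_k=\lceil\nu_k\rceil,\quad \gamma=\frac8{\varepsilon^4\Lambda}.$$
Divide the rounds into consecutive blocks $B_1,B_2,\dots$ of lengths $n_1,n_2,\dots$. The block $B_K$ containing round $T$ satisfies
$$K\le2+\varepsilon^{-1}\log T.\tag{3}$$

**Algorithm 1** Lagged Stochastic Gradient Descent (LSGD)

```
Set a_1 = a_2 = 0.
for k = 1, 2, ... do
    g_k = -λ_k a_k;   v = 0;   s_{k-1} = 0
    for each round t of B_k do
        Play w_t = a_k and receive (x_t, y_t).
        g_k = g_k - ∇f_t(a_k) / n_k
        if k ≥ 2 then
            s_{k-1} = s_{k-1} + v / n_k
            v = v - γ (H_t v + λ_{k-1} v - g_{k-1})
    end for
    if k ≥ 2 then a_{k+1} = q a_k + ε (a_{k-1} + s_{k-1})
end for
```

Only a constant number of vectors is kept, and $H_tv=x_t(x_t^\top v)+\mu v$. Each round therefore takes $O(d)$ time and memory.

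After renumbering its rounds, an inner pass has the form
$$v_1=0,\qquad v_{t+1}=v_t-\gamma\big((H_t+\lambda I)v_t-g\big),\qquad s=\frac1n\sum_{t=1}^nv_t,\tag{4}$$
with $\Lambda/n\le\lambda\le L$. Write $A=H+\lambda I$. We give two conditions under which $s$ is close to $A^{-1}g$.

### 2.2 Spread sequences

For an interval $J$ of rounds and vectors $(v_t)_{t\in J}$, define
$$\Omega_J(v)=\frac1{|J|}\sum_{t\in J}\|v_t\|^2+\sum_{i<j,\ i,j\in J}\frac{\|v_j-v_i\|^2}{(j-i)^2}.$$

**DEFINITION 2.1.** (Spread sequence) *Let $\tau\ge1$. The features are $\tau$-spread around $H$ if, for every interval $J\subseteq\{1,\dots,T\}$ and all $(v_t)_{t\in J}$,*
$$\Big|\sum_{t\in J}v_t^\top E_tv_t\Big|\le\frac1{100}\Big(\sum_{t\in J}\|v_t\|_H^2+\tau L\,\Omega_J(v)\Big).\tag{5}$$

Thus a slowly moving vector sees about the same curvature from the examples as from $H$. The condition involves neither labels nor iterates, and $H$ may be singular. Section 5 shows that most orderings of every data set are $O(\log^2T)$-spread.

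**THEOREM 2.2.** (Pathwise Newton step) *If the features are $\tau$-spread and $m\ge56\varepsilon^{-4}\tau$, then for every $g$,*
$$\|s-A^{-1}g\|_A\le\tfrac1{25}\|g\|_{A^{-1}}.$$

PROOF. On square-summable sequences indexed by $\mathbb Z$, define
$$(\mathcal Lv)_t=\gamma^{-1}(v_{t+1}-v_t)+Av_t.$$
The Fourier transform and an eigenbasis of $A$ diagonalize $\mathcal L$. Every eigenvalue $a$ of $A$ has $\gamma a\le2\gamma L\le\frac12$. So for $|\omega|\le\pi$ the multiplier satisfies
$$\Big|\frac{e^{i\omega}-1}\gamma+a\Big|^2=a^2+(1-\gamma a)\frac{|e^{i\omega}-1|^2}{\gamma^2}\ge a^2+\frac{2\omega^2}{\pi^2\gamma^2}.$$
Let $|\mathcal L|$ be the operator whose multiplier is the modulus of that of $\mathcal L$, and put $\|v\|_*^2=\langle v,|\mathcal L|v\rangle$. Then $|\mathcal L|\succeq A$.

The form $\sum_{i<j}\|v_j-v_i\|^2/(j-i)^2$ on $\mathbb Z$ has multiplier
$$\sum_{j\ge1}\frac{2-2\cos j\omega}{j^2}=\pi|\omega|-\frac{\omega^2}2.$$
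Since $\pi^2/\sqrt2<7$, this form is at most $7\gamma\|v\|_*^2$.

Let $(\mathcal Ev)_t=E_tv_t$ for $1\le t\le n$, and zero otherwise. We have $\tau L/n\le\lambda$ and $7\gamma\tau L\le1$, so Eq. (5) gives $|\langle v,\mathcal Ev\rangle|\le\|v\|_*^2/50$ for all $v$. The operator $\mathcal E$ is self-adjoint, and $|\mathcal L|^{1/2}\mathcal L^{-1}|\mathcal L|^{1/2}$ is unitary. Hence
$$\|\mathcal L^{-1}\mathcal Ev\|_*\le\tfrac1{50}\|v\|_*.\tag{6}$$

Extend the iterates of Eq. (4) by $v_t=0$ for $t\le0$, and by $v_{t+1}=(I-\gamma A)v_t$ for $t>n$. The resulting sequence is square-summable. It solves $\mathcal Lv=F-\mathcal Ev$, where $F_t=g$ for $1\le t\le n$ and $F_t=0$ otherwise. For $v^\circ=\mathcal L^{-1}F$, Eq. (6) yields
$$\|v-v^\circ\|_*\le\tfrac1{49}\|v^\circ\|_*=\tfrac1{49}\langle F,|\mathcal L|^{-1}F\rangle^{1/2}\le\tfrac{\sqrt n}{49}\|g\|_{A^{-1}}.$$
Let $s^\circ$ be the average of $v^\circ_1,\dots,v^\circ_n$. By Cauchy–Schwarz, $\|s-s^\circ\|_A\le\|g\|_{A^{-1}}/49$.

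Finally, $v_t^\circ=(I-(I-\gamma A)^{t-1})A^{-1}g$ for $1\le t\le n$. Summing the geometric series gives
$$\|s^\circ-A^{-1}g\|_A\le\frac{\|g\|_{A^{-1}}}{\gamma n\lambda}\le\frac{\varepsilon^4}8\|g\|_{A^{-1}}.$$
Adding the two errors proves the claim. □

### 2.3 Nearly independent streams

For random data, a mean square argument permits a smaller $m$. Let $\mathcal F_t$ be the history through round $t$, and put $\Delta_t=\mathbb E[E_t\mid\mathcal F_{t-1}]$ and $\beta=\varepsilon^2/4$.

**PROPOSITION 2.3.** (Mean square Newton step) *Let $m\ge640\varepsilon^{-8}$, and suppose that almost surely*
$$\pm\Delta_t\preceq H\quad\text{and}\quad\pm\Delta_t\preceq\beta A.\tag{7}$$
*For square-integrable $g$ and $z$ determined before the pass,*
$$|s-A^{-1}g|_A\le\varepsilon^2|g|_{A^{-1}},\qquad\Big|\frac1n\sum_{t=1}^nE_tz\Big|_{A^{-1}}\le\min\{\varepsilon^2|z|_A,\ 2|z|_H\}.$$

PROOF. Put $v^*=A^{-1}g$, $e_t=v_t-v^*$ and $G_t=(H_t+\lambda I)v_t-g$. The conditional mean of $G_t$ is $Ae_t+\Delta_tv_t$, so
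$$\mathbb E[e_t^\top G_t\mid\mathcal F_{t-1}]\ge(1-\beta)\|e_t\|_A^2-\beta\|e_t\|_A\|v^*\|_A\ge\tfrac12\|e_t\|_A^2-\beta^2\|v^*\|_A^2.$$
Both $H_t+\lambda I$ and $A$ have norm at most $2L$, so
$$\mathbb E[\|G_t\|^2\mid\mathcal F_{t-1}]\le4L\big(2\|v_t\|_A^2+\|v^*\|_A^2\big)\le16L\|e_t\|_A^2+20L\|v^*\|_A^2.$$
Sum the identity $\|e_{t+1}\|^2=\|e_t\|^2-2\gamma e_t^\top G_t+\gamma^2\|G_t\|^2$ and take expectations. Using $\gamma L\le\varepsilon^4/80$ and $\|e_1\|^2\le\|v^*\|_A^2/\lambda$, we get
$$\frac1n\sum_t|e_t|_A^2\le\Big(\frac2{\gamma n\lambda}+4\beta^2+40\gamma L\Big)|v^*|_A^2\le\varepsilon^4|v^*|_A^2.$$
Convexity gives the first claim.

The vectors $(E_t-\Delta_t)z$ are martingale differences, and each has mean squared $A^{-1}$-norm at most $2L|z|_H^2/\lambda$. Their average therefore has $|\cdot|_{A^{-1}}$-norm at most $\sqrt{2/m}\,|z|_H$. By Eq. (7), $\|\Delta_tz\|_{A^{-1}}\le\min\{\beta\|z\|_A,\|z\|_H\}$. Adding these bounds gives the second claim. □

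## 3. A TRACKING INEQUALITY

We next show that accurate Newton steps keep the anchors $a_k$ near a path of ridge solutions. Define
$$A_k=H+\lambda_kI,\quad u_k=A_k^{-1}Hw^*,\quad r_k=u_k-w^*,\quad z_k=a_k-u_k.$$
For a sequence $z=(z_k)_{k\le K}$ and $p\in\{2,\infty\}$, let $\|z\|_{(p)}$ be the $\ell^p$ norm of the numbers $\sqrt{\nu_k}\,|z_k|_{A_k}$.

Let $S$ be the shift $(Sz)_k=z_{k-1}$, with $(Sz)_1=0$. Since $A_k\preceq A_{k-1}$ and $\nu_k=\nu_{k-1}/q$, we have $\|S\|\le q^{-1/2}$ in both norms. Define $\mathcal M=\varepsilon S^2(I-qS)^{-1}$. Then
$$\|(I-qS)^{-1}\|\le2/\varepsilon,\qquad\|\mathcal M\|\le3.\tag{8}$$

**LEMMA 3.1.** (Ridge path bounds) *We have $\nu_k\|r_k\|_{A_k}^2\le\Lambda\|w^*\|^2$ for each $k$. Moreover,*
$$\sum_k\nu_k\|r_k\|_H^2\le\frac{\Lambda\|w^*\|^2}\varepsilon,\qquad\|u-\mathcal Mu\|_{(2)}\le\frac3\varepsilon\sqrt\Lambda\,\|w^*\|.$$

PROOF. The first bound follows from $r_k=-\lambda_kA_k^{-1}w^*$.

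Fix an eigenvalue $h$ of $H$. Put $\phi_k=h/(h+\lambda_k)$ and $\phi_0=0$. The increments of $\phi$ are nonnegative and sum to at most one. For $k\ge1$,
$$\phi_{k+1}-\phi_k=\frac{\varepsilon h\lambda_k}{(h+\lambda_k)(h+\lambda_{k+1})}.$$
Hence $\nu_kh(1-\phi_k)^2\le\Lambda(\phi_{k+1}-\phi_k)/\varepsilon$. Summing over $k$ and over an eigenbasis gives the second bound.

The same formula gives $\nu_k(h+\lambda_k)(\phi_k-\phi_{k-1})\le\Lambda$ for $k\ge2$. For $k=1$ this holds because $\nu_1h\le mL$. Therefore $\|(I-S)u\|_{(2)}^2\le\Lambda\|w^*\|^2$. The last bound follows from Eq. (8) and the identity
$$I-\mathcal M=(I+\varepsilon S)(I-qS)^{-1}(I-S).\qquad\square$$

For $k\le K-2$, let $\bar E_k$ and $\bar\zeta_k$ be the averages of $E_t$ and $\zeta_t$ over $B_k$, and put
$$\eta_k=A_k^{-1}(\bar\zeta_k-\bar E_kr_k).$$
Set $\eta_k=0$ for $k>K-2$.

**THEOREM 3.2.** (Tracking bound) *Suppose that the labels are square-integrable, and that for some $\delta\le1/25$ and all $k\le K-2$,*
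$$|s_k-A_k^{-1}g_k|_{A_k}\le\delta|g_k|_{A_k^{-1}},\qquad|\bar E_kz_k|_{A_k^{-1}}\le\delta|z_k|_{A_k}.\tag{9}$$
*Then for $p\in\{2,\infty\}$,*
$$\|z-\mathcal M\eta\|_{(p)}\le\frac6\varepsilon\sqrt\Lambda\,\|w^*\|+60\delta\|\eta\|_{(p)}.$$

PROOF. The iterates are linear in the labels with bounded coefficients, so all norms are finite. By the definition of $g_k$,
$$g_k=\bar\zeta_k-(H+\bar E_k)(a_k-w^*)-\lambda_ka_k=A_k(\eta_k-z_k)-\bar E_kz_k.$$
Thus $a_k+s_k=u_k+\eta_k+\rho_k$, where $\rho_k=(s_k-A_k^{-1}g_k)-A_k^{-1}\bar E_kz_k$. Eq. (9) gives
$$|\rho_k|_{A_k}\le\delta\big(|\eta_k|_{A_k}+3|z_k|_{A_k}\big).$$
Set $\rho_k=0$ for $k>K-2$. The anchor update reads $a=\mathcal M(u+\eta+\rho)$, so $z-\mathcal M\eta=(\mathcal Mu-u)+\mathcal M\rho$.

Let $X=\|z-\mathcal M\eta\|_{(p)}$, so that $\|z\|_{(p)}\le X+3\|\eta\|_{(p)}$. Lemma 3.1 and Eq. (8) give
$$X\le\frac3\varepsilon\sqrt\Lambda\,\|w^*\|+30\delta\|\eta\|_{(p)}+9\delta X.$$
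Since $9\delta\le\frac12$, the claim follows. □

## 4. REGRET ANALYSIS

### 4.1 Regret on individual sequences

On a fixed sequence, we measure the noise by the correlation of the residuals with the features:
$$\Gamma(w^*)=\max_J\Big\|\sum_{t\in J}\zeta_t\Big\|^2_{(|J|H+\tau LI)^{-1}}.$$
The maximum is over intervals $J\subseteq\{1,\dots,T\}$.

**THEOREM 4.1.** (Pathwise regret bound) *Let the features be $\tau$-spread around $H$. Run LSGD with $\varepsilon=1/5$ and $m=56\varepsilon^{-4}\tau$. For all labels and every $w^*\in\mathbb R^d$,*
$$\mathrm{Reg}_T(w^*)\le C\big(\Gamma(w^*)+\tau R^2\|w^*\|^2\big)\log T.$$

PROOF. Write $\Gamma=\Gamma(w^*)$ and $J_k=B_k\cap\{1,\dots,T\}$. We have $|J_k|H+\tau LI\preceq n_kA_k$. So Eq. (5) for constant $v$, and the definition of $\Gamma$, give
$$\pm\sum_{t\in J_k}E_t\preceq\frac{n_k}{100}A_k,\qquad\Big\|\sum_{t\in J_k}\zeta_t\Big\|_{A_k^{-1}}^2\le n_k\Gamma.\tag{10}$$
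Together with Theorem 2.2, this verifies Eq. (9) with $\delta=1/25$. Together with Lemma 3.1, it gives $\|\eta\|_{(\infty)}\le\sqrt\Gamma+\sqrt\Lambda\|w^*\|$.

Theorem 3.2 and Lemma 3.1 now show that $e_k=a_k-w^*=z_k+r_k$ satisfies
$$n_k\|e_k\|_{A_k}^2\le C(\Gamma+\Lambda\|w^*\|^2).$$
By Eqs. (2) and (10), the regret on $J_k$ is at most $n_k\|e_k\|_{A_k}^2+\sqrt{n_k\Gamma}\,\|e_k\|_{A_k}$. Sum over the blocks and apply Eq. (3). □

### 4.2 Regret on random streams

For random data, the noise of different blocks partly cancels. This gives the sharp coefficient.

**THEOREM 4.2.** (Expected regret bound) *Let $m\ge640\varepsilon^{-8}$, and let Eq. (7) hold with $A=A_K$ for all $t\le T$. Suppose that the labels are square-integrable and that each $\zeta_t$ lies in the range of $H$. Put $b_t=\mathbb E[\zeta_t\mid\mathcal F_{t-1}]$, and suppose that*
$$|\zeta_t|_{H^+}^2\le V,\qquad\sum_{t\le T}|b_t|_{H^+}^2\le W.$$
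*With $P=W+\Lambda\|w^*\|^2$, we have*
$$\mathbb E\,\mathrm{Reg}_T(w^*)\le(1+C\varepsilon)\frac V2\log T+C\varepsilon^{-3}P,$$
$$T\,|w_T-w^*|_H^2\le(1+C\varepsilon)V+C\varepsilon^{-4}P.$$

PROOF. Since $A_k\succeq A_K$, Proposition 2.3 gives Eq. (9) with $\delta=\varepsilon^2$. It also gives $|\bar E_kr_k|_{A_k^{-1}}\le2\|r_k\|_H$.

Write $\eta=\eta^0+\eta^1$, where
$$\eta_k^0=\frac1{n_k}A_k^{-1}\sum_{t\in B_k}(\zeta_t-b_t)$$
for $k\le K-2$, and $\eta_k^0=0$ otherwise. Convexity and Lemma 3.1 give
$$\|\eta^1\|_{(2)}^2\le2W+8\Lambda\|w^*\|^2/\varepsilon.$$
The $\eta_k^0$ are martingale differences with $\nu_k|\eta_k^0|_{A_k}^2\le V$. By orthogonality,
$$\nu_k|(\mathcal M\eta^0)_k|_{A_k}^2\le\varepsilon^2V\sum_{i\ge0}q^{2i}q^{-(i+2)}=\frac{\varepsilon V}{q^2}.$$
Theorem 3.2 therefore gives $\|z\|_{(p)}\le(1+C\varepsilon)K^{1/p}\sqrt{\varepsilon V}+C\sqrt P/\varepsilon$. Squaring,
$$\|z\|_{(p)}^2\le(1+C\varepsilon)\,\varepsilon K^{2/p}V+C\varepsilon^{-3}P.\tag{11}$$

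For $t\in B_k$, put $e=z_k+r_k$. By Eq. (2), the conditional expected regret in round $t$ is $\frac12\|e\|_{H+\Delta_t}^2-b_t^\top e$. We have
$$\|e\|_{H+\Delta_t}\le\sqrt{1+\beta}\,\|z_k\|_{A_k}+\sqrt2\,\|r_k\|_H,\qquad|b_t^\top e|\le\varepsilon\|e\|_H^2+\varepsilon^{-1}\|b_t\|_{H^+}^2.$$
So the expected regret in that round is at most
$$\frac{1+C\varepsilon}2|z_k|_{A_k}^2+\frac C\varepsilon\big(\|r_k\|_H^2+|b_t|_{H^+}^2\big).$$
Sum over $t$, using $n_k\le(1+\varepsilon)\nu_k$. The first claim follows from Eq. (11) with $p=2$, Lemma 3.1 and Eq. (3).

The second claim follows from Eq. (11) with $p=\infty$, Lemma 3.1 and $T\le(1+\varepsilon)\nu_K/\varepsilon$. □

For independent, identically distributed examples, $\Delta_t$ and $b_t$ vanish. This gives the following result in the setting of [15].

**COROLLARY 4.3.** (Independent examples) *Let the examples be i.i.d. with $\mathbb Ey_t^2<\infty$. Let $w^*$ minimize the expected loss, and put $H=\mathbb EH_t$ and $V=|\zeta_t|_{H^+}^2$. With $m=640\varepsilon^{-8}$, for every $T$,*
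$$\mathbb E\,\mathrm{Reg}_T(w^*)\le(1+C\varepsilon)\frac V2\log T+C_\varepsilon R^2\|w^*\|^2.$$
*The expected excess risk of $w_T$ is at most $\big((1+C\varepsilon)V+C_\varepsilon R^2\|w^*\|^2\big)/(2T)$.*

### 4.3 Regret on a shuffled data set

We use a known concentration inequality.

**LEMMA 4.4.** (Mackey et al. [14, Corollary 10.3]) *Let $(M_{ti})_{t,i\le T}$ be symmetric matrices of order $d'$, with sum zero and norms at most $\kappa$. Put $\varsigma^2=\frac1T\|\sum_{t,i}M_{ti}^2\|$. For a uniform permutation $\pi$ and $\theta>0$,*
$$\Pr\Big(\Big\|\sum_tM_{t,\pi(t)}\Big\|\ge\theta\Big)\le2d'\exp\Big(-\frac{c\theta^2}{\varsigma^2+\kappa\theta}\Big).$$

Suppose that $0\preceq P_{ti}\preceq\kappa I$ and $\bar P=\frac1T\sum_{t,i}P_{ti}\preceq I$. Centering each row of this array gives $\varsigma^2\le\kappa$. So for $\theta\le1$,
$$\Pr\Big(\Big\|\sum_tP_{t,\pi(t)}-\bar P\Big\|\ge\theta\Big)\le2d'e^{-c\theta^2/\kappa}.\tag{12}$$

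Fix any $T$ examples with $|y_t|\le Y$, and present them in uniformly random order. Let $w^*$ minimize $\sum_tf_t$, and put
$$H=\frac1T\sum_tH_t,\qquad V=\frac1T\sum_t\|\zeta_t\|_{H^+}^2.$$
These quantities do not depend on the order. The $\zeta_t$ are the vectors $x_t(y_t-x_t^\top w^*)$ minus their average. Hence
$$V\le d\max_t(y_t-x_t^\top w^*)^2\le d(Y+R\|w^*\|)^2.\tag{13}$$

We add two rules that change only the vector played. First, play $0$ in place of $a_k$ whenever $L\|a_k\|^2>TY^2$. Second, after round $T'=\lceil T/2\rceil$, keep playing $w_{T'}$.

**THEOREM 4.5.** (Random order regret bound) *With these rules and $m=C_0\varepsilon^{-8}\log T$, for a sufficiently large absolute constant $C_0$,*
$$\mathbb E\,\mathrm{Reg}_T(w^*)\le(1+C\varepsilon)\frac V2\log T+C_\varepsilon U,\qquad T\,|w_T-w^*|_H^2\le C_\varepsilon U,$$
*where $U=V+Y^2+R^2\|w^*\|^2\log T$.*

PROOF. If $T\le m$, the learner always plays $0$, and both quantities are at most $T\|w^*\|_H^2\le\Lambda\|w^*\|^2$. So assume $T>m$. Let $B_K$ now be the block containing $T'$. Then $\nu_K\le2T$, so $\lambda_K\ge\Lambda/(2T)$.

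*The unseen examples.* Before any round $t\le T'$, at least $T/2$ examples are unseen. Their average Hessian is $H+\Delta_t$, so $0\preceq H+\Delta_t\preceq2H$.

Apply Eq. (12) to this average conjugated by $A_K^{-1/2}$, with $\kappa=2L/(T\lambda_K)\le4/m$. We may work on the span of the features, which has dimension at most $T$. A union bound shows that Eq. (7) holds with $A=A_K$ for all $t\le T'$, except with probability
$$2T^2e^{-c\beta^2m}\le T^{-2}.$$

*A coupled stream.* Let $t_0$ be the first round $t\le T'$ at which Eq. (7) fails, with $t_0=\infty$ if there is none. The event $\{t_0\le t\}$ is determined before round $t$. Define a stream that follows the shuffle before $t_0$, and from $t_0$ on samples independently and uniformly from the whole data set. This stream always satisfies Eq. (7), and it has $|\zeta_t|_{H^+}^2\le(1+T^{-2})V$.

Since the $\zeta_t$ of the data set sum to zero, the drift of the coupled stream is
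$$b_t=-\frac{\mathbf 1\{t<t_0\}}{T-t+1}\sum_{i<t}\zeta_i.$$
Under the shuffle, $\mathbb E\,\zeta_i^\top H^+\zeta_j=-V/(T-1)$ for $i\ne j$. Hence
$$\Big|\sum_{i\le t}\zeta_i\Big|_{H^+}^2\le tV.\tag{14}$$
It follows that $|b_t|_{H^+}^2\le2V/T$. Theorem 4.2 thus applies to the coupled stream with horizon $T'$ and $W=2V$.

*The first rule.* We have $\|u_k\|\le\|w^*\|$ and $\mathbb E\|z_k\|^2\le\|z\|_{(\infty)}^2/\Lambda$. Eq. (11) therefore gives $L\,\mathbb E\|a_k\|^2\le C_\varepsilon U$. By Markov's inequality, the first rule acts in a given round with probability at most $C_\varepsilon U/(TY^2)$.

When it acts, the loss is at most $Y^2/2$. The squared error is then $\|w^*\|_H^2=\frac2T\sum_t(f_t(0)-f_t(w^*))\le Y^2$, where the sum is over the data set. So the rule adds at most $C_\varepsilon U$ to the expectations of $\mathrm{Reg}_{T'}(w^*)$ and $T\|w_{T'}-w^*\|_H^2$.

*Return to the shuffle.* Every played vector satisfies $L\|w_t\|^2\le TY^2$, and $0\le f_t(w)\le Y^2+L\|w\|^2$. Both quantities above are therefore at most $CT^2(Y^2+L\|w^*\|^2)$ in absolute value on either stream. The streams differ with probability at most $T^{-2}$, so the expectations differ by at most $CU$. This proves the second claim, and the regret bound through round $T'$.

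*The remaining rounds.* Put $e=w_{T'}-w^*$. By Eq. (2) and $\sum_t\zeta_t=0$, the regret after round $T'$ is at most
$$\frac T2\|e\|_H^2+e^\top\sum_{t\le T'}\zeta_t\le T\|e\|_H^2+\frac1{2T}\Big\|\sum_{t\le T'}\zeta_t\Big\|_{H^+}^2.$$
Its expectation is at most $C_\varepsilon U$, by the second claim and Eq. (14). □

The least squares solution of an ill-conditioned data set may have a very large norm. A small weight decay removes that norm from the bound.

**COROLLARY 4.6.** (All comparators) *There is a deterministic learner using $O(d)$ time per round and $O(d)$ memory, given only $R,Y,T$, such that on every shuffled data set and for every $w\in\mathbb R^d$,*
$$\mathbb E\sum_{t=1}^T\big(l_t(w_t)-l_t(w)\big)\le Cd\,(Y^2+R^2\|w\|^2)\log T.$$

PROOF. Take $\varepsilon=1/5$. By Eq. (13), for every $\mu\in[0,R^2]$ both bounds of Theorem 4.5 are at most
$$Z=C_1d(Y^2+R^2\|w^*\|^2)\log T,$$
where $C_1$ is absolute. Choose $\mu=10C_1dR^2(\log T)/T$. If this exceeds $R^2$, always play $0$. The regret is then at most $TY^2/2\le5C_1dY^2\log T$.

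Otherwise, since $w^*$ minimizes $\sum_tf_t$, the quantity to be bounded is at most
$$Z+\frac{\mu T}2\|w\|^2-\frac\mu2\sum_t\mathbb E\|w_t\|^2.$$
At least $T/2$ rounds use $w_T$, and $H\succeq\mu I$. Therefore
$$\frac\mu2\sum_t\mathbb E\|w_t\|^2\ge\frac{\mu T}8\|w^*\|^2-\frac T4|w_T-w^*|_H^2\ge\frac{\mu T}8\|w^*\|^2-\frac Z4.$$
By the choice of $\mu$, the terms in $\|w^*\|^2$ cancel. □

### 4.4 Sharpness

A standard argument shows that no learner, whatever its cost, can lower the coefficient $V/2$. Let $x_t$ be uniform on the coordinate vectors, and let $y_t\in\{-1,1\}$ have conditional mean $x_t^\top\theta$. Then $V\le d$.

Fix $\kappa\in(0,1)$, and give $\theta$ a smooth product prior with finite Fisher information, supported in $\|\theta\|\le\kappa$. One example carries Fisher information at most $1/(d(1-\kappa^2))$ about each coordinate. By the van Trees inequality [8], the Bayes squared error of a coordinate is at least the reciprocal of the sum of the sample and prior information. Summing over rounds, the expected regret is at least
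$$(1-\kappa^2-o(1))\frac d2\log T\qquad(T\to\infty).$$

The bound transfers to shuffles. Given its multiset, the sample is in random order, and regret against its least squares solution is at least regret against $\theta$. That solution has norm at most $2\kappa$ outside an event of exponentially small probability. The event is negligible, because clipping predictions to $[-1,1]$ only helps and keeps the regret at most $2T$. Letting $\kappa\to0$ shows that the factor $\frac12$ in Theorem 4.5 is optimal too.

## 5. ROBUSTNESS EXTENSION

Theorem 4.1 also applies when the order is edited by someone who knows the future. Take $\mu=0$, and shuffle a data set as in Section 4.3, with Hessian $H$ and least squares solution $w^*$. An adversary sees the whole shuffle and permutes it, moving each example by at most $D$ positions. It then replaces at most $N$ examples by arbitrary ones obeying the bounds $R$ and $Y$.

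**THEOREM 5.1.** (Edited shuffles) *Let $\alpha\in(0,1)$ and $\tau=C_2(1+D+N)\log^2(T/\alpha)$, for a sufficiently large absolute constant $C_2$. With probability at least $1-\alpha$, every sequence the adversary can produce is $\tau$-spread around $H$. On all these sequences, LSGD tuned as in Theorem 4.1 satisfies*
$$\mathrm{Reg}_T(w^*)\le C(Y+R\|w^*\|)^2(d+D+N)\log^3(T/\alpha).$$

PROOF. *A pointwise bound.* Put $\ell=1+\lceil\log_2T\rceil$. We claim that
$$\|v_t\|^2\le\ell\,\Omega_J(v)\qquad(t\in J).\tag{15}$$
Choose nested intervals $J=I_0\supset I_1\supset\cdots$ ending in $\{t\}$, with $|I_{k+1}|=\lceil|I_k|/2\rceil$. The means of $v$ on $I_k$ and $I_{k+1}$ differ by
$$\frac1{|I_k||I_{k+1}|}\sum_{i\in I_k\setminus I_{k+1}}\ \sum_{j\in I_{k+1}}(v_i-v_j).$$
There are at most $|I_{k+1}|^2$ pairs in this sum. By Cauchy–Schwarz, the squared norm of the difference is at most the sum of $\|v_i-v_j\|^2/(i-j)^2$ over those pairs. Different $k$ use disjoint pairs, and the mean on $J$ has squared norm at most $|J|^{-1}\sum_J\|v_i\|^2$. Telescoping and a second use of Cauchy–Schwarz prove Eq. (15).

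*The unedited shuffle.* Let $\tau_0=C\log^2(T/\alpha)$ and
$$Q(v)=\sum_J\|v_t\|_H^2+\tau_0R^2\Omega_J(v).$$
By Eq. (15), each form $v\mapsto(x^\top v_t)^2$ with $\|x\|\le R$ is at most $(\ell/\tau_0)Q(v)$. The mean of $\sum_J(x_t^\top v_t)^2$ over the shuffle is $\sum_J\|v_t\|_H^2\le Q(v)$.

Projecting each $v_t$ onto the span of the features preserves these sums and does not increase $Q$. So we may work in dimension at most $T^2$. Apply Eq. (12) in a $Q$-orthonormal basis and take a union bound over $J$. With probability at least $1-\alpha/2$, for all $J$ and $v$,
$$\Big|\sum_J(x_t^\top v_t)^2-\sum_J\|v_t\|_H^2\Big|\le\frac{Q(v)}{400}.\tag{16}$$

*The edits.* Let position $t$ receive the example formerly at $\psi(t)$. We claim that
$$\sum_{t:\ t,\psi(t)\in J}\|v_t-v_{\psi(t)}\|^2\le8D\,\Omega_J(v).\tag{17}$$
If $|J|\le D$, the left side is at most $4\sum_J\|v_t\|^2\le4D\Omega_J(v)$.

Otherwise, put $\chi_t=\sum_{j\in J\setminus\{t\}}\|v_t-v_j\|^2/(t-j)^2$, so that $\sum_J\chi_t\le2\Omega_J(v)$. Choose $D+1$ consecutive indices of $J$ that include $t$ and $\psi(t)$. Average the inequality
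$$\|v_t-v_{\psi(t)}\|^2\le2\|v_t-v_j\|^2+2\|v_{\psi(t)}-v_j\|^2$$
over these indices $j$. The result is at most $2D(\chi_t+\chi_{\psi(t)})$, and summing over $t$ gives Eq. (17).

Let $x_t'$ be the edited features. Let $X$ and $X'$ be the Euclidean norms of $(x_t^\top v_t)_{t\in J}$ and $(x_t'^\top v_t)_{t\in J}$. Match the entries belonging to unreplaced examples that start and finish in $J$. Each vector has at most $2D+N$ unmatched entries. Using Eq. (17) for matched entries and Eq. (15) for the others,
$$(X-X')^2\le CR^2(D+N)\ell\,\Omega_J(v).$$
Also $|X'^2-X^2|\le X^2/400+401(X-X')^2$, and $X^2\le2Q(v)$. With Eq. (16), this gives
$$\Big|X'^2-\sum_J\|v_t\|_H^2\Big|\le\frac{3Q(v)}{400}+CR^2(D+N)\ell\,\Omega_J(v).$$
For large $C_2$, this implies Eq. (5).

*The noise.* Put $\sigma=Y+R\|w^*\|$ and $G=|J|H+\tau R^2I$. Every admissible example has $\|\zeta\|_{G^{-1}}\le\sigma/\sqrt\tau$.

For the unedited shuffle, apply Lemma 4.4 with $M_{ti}=\begin{pmatrix}0&\xi_i^\top\\ \xi_i&0\end{pmatrix}$ for $t\in J$, and $M_{ti}=0$ otherwise. Here $\xi_i$ is the vector $G^{-1/2}\zeta$ of example $i$. We may take $d'\le T+1$, and $\varsigma^2\le V\le\sigma^2d$. With probability at least $1-\alpha/2$, for all $J$,
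$$\Big\|\sum_J\zeta_t\Big\|_{G^{-1}}^2\le C\sigma^2d\log(T/\alpha).$$
The edits add or remove at most $4D+2N$ terms of this sum, and $\tau\ge D+N$. Hence every edited sequence has
$$\Gamma(w^*)\le C\sigma^2\big(d\log(T/\alpha)+D+N\big).$$
Theorem 4.1 completes the proof. □

## 6. CONCLUSION

LSGD obtains logarithmic regret for least squares with the time and memory of SGD, without strong convexity or independent sampling. On shuffled data its expected regret has the optimal order $d\log T$ and a nearly optimal noise coefficient. Its pathwise guarantee rests on a condition on the data that tolerates local reordering and limited corruption.

We have not optimized the numerical constants or the powers of $\varepsilon$, and we report no experiments. The results do not cover fully adversarial orders.
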